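# Exact Elimination of All Bad Local Minima in Deep Learning without Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that the training objective of any neural network, with any loss, can be modified so that the local minima of the new objective correspond exactly to the global minima of the original one. Kawaguchi and Kaelbling (2020) eliminated bad local minima for convex differentiable losses with one added neuron per output unit. Their objective has no local minimum at all unless the network can fit the data perfectly, and descent on it can diverge. We strengthen their theorem in three steps. One neuron in total suffices for every convex loss. Three added scalars give the exact correspondence with no assumption on the loss. Three gated copies of the network give it on a compact parameter space, where a strictly decreasing path of bounded length leads from every suboptimal point to a global minimum. The last result applies to any ball of parameters, and to the whole space for continuous coercive objectives. We also prove matching lower bounds for modifications that treat the network as a black box. Exactness needs two evaluations of the network. Compactness needs three evaluations and, under a regularity condition, exactly $3d+2$ dimensions for a network with $d$ parameters.

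## 1 Introduction

Training a deep neural network means minimizing a non-convex function, and this is NP-hard even for very small architectures (Blum and Rivest, 1992). Suboptimal local minima are one of the obstacles, and they can persist at every width (Ding et al., 2019). It is therefore natural to ask whether a modification of the objective can remove them while keeping the desired solutions.

Liang et al. (2018) showed that one exponential neuron with a regularizer removes them in binary classification. Kawaguchi and Kaelbling (2020) extended this to every network and every convex differentiable loss, using one such neuron per output unit. These theorems have two limitations. First, the modification can remove the global minima together with the bad local minima. For distinct inputs, it leaves no local minimum unless the network minimizes the loss of every sample simultaneously. Second, the added parameters can diverge along a descent path while the original network stays at a bad solution.

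Later work has addressed these issues only in part. Sohl-Dickstein and Kawaguchi (2019) allow any objective, but they need its optimal value to be zero, and divergence remains. Liang et al. (2019) prevent divergence in binary classification, but for specific architectures with more neurons than samples.

In this paper, we remove both limitations for arbitrary networks and losses. Our constructions do not use the optimal value, and their size does not depend on the number of samples. The main tool is a lifting theorem that turns any function on the sphere $S^n$ into a function on $S^{3n+2}$ with the same infimum and no bad local minimum.

We also determine what these guarantees cost. The earlier added-neuron methods evaluate the network at one parameter vector, and we prove that every such black-box method has both limitations. Two evaluations are necessary and sufficient to remove the first, and three to remove both.

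## 2 Exact elimination of local minima

Section 2.1 defines the problem. Sections 2.2, 2.3 and 2.4 give the results with one, two and three evaluations of the network, the last being our main theorem. Section 2.5 discusses their scope.

### 2.1 Problem description

Let $((x_i,y_i))_{i=1}^m$ be a dataset with $x_i\in\mathbb R^{d_x}$. Let $f(x;\theta)\in\mathbb R^{d_y}$ be the output of a network with parameters $\theta\in\mathbb R^d$, where $f$ is an arbitrary function. For a loss $\ell\ge 0$, the training objective is
$$
L(\theta)=\frac1m\sum_{i=1}^m\ell(f(x_i;\theta),y_i).
$$
Throughout, $\lambda>0$ is arbitrary, norms are Euclidean, and $S^n$ is the unit sphere of $\mathbb R^{n+1}$. Local minima need not be strict. A function is *coercive* if it tends to infinity with the norm of its argument.

The objective of Kawaguchi and Kaelbling (2020) is
$$
\tilde L_0(\theta,a,b,W)=\frac1m\sum_{i=1}^m\ell\Big(f(x_i;\theta)+\big(a_ke^{w_k^\top x_i+b_k}\big)_{k=1}^{d_y},\,y_i\Big)+\lambda\|a\|^2 .
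$$
Their Theorem 1 assumes that each $\ell(\cdot,y_i)$ is convex and differentiable. It concludes that at every local minimum of $\tilde L_0$, the vector $\theta$ is a global minimum of $L$, the added neurons vanish, and $\tilde L_0=L(\theta)$.

### 2.2 Result for convex losses with a single neuron

Theorem 1 obtains the same conclusions without differentiability, using one neuron for any number of outputs. The neuron has a tent-shaped activation. For $v=(a,b,c,w)\in\mathbb R^{d_y}\times\mathbb R\times\mathbb R\times\mathbb R^{d_x}$ and $\beta\in\mathbb R$, define
$$
g(x;v,\beta)=e^\beta a\max\{0,\;c-|w^\top x+b|\},
$$
$$
\tilde L_1(\theta,v,\beta)=\frac1m\sum_{i=1}^m\ell\big(f(x_i;\theta)+g(x_i;v,\beta),y_i\big)+\lambda\|v\|^4 .
$$
The proof is in Appendix B.

**Theorem 1.** *Let each $\ell(\cdot,y_i)$ be convex. Then every local minimum $(\theta,v,\beta)$ of $\tilde L_1$ has the following properties:*

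*(i) $\theta$ is a global minimum of $L$;*

*(ii) $v=0$, so that $g(\cdot\,;v,\beta)\equiv0$ and $\tilde L_1(\theta,v,\beta)=L(\theta)$.*

This adds $d_x+d_y+3$ parameters in place of $d_y(d_x+2)$. It covers the hinge and absolute losses. Example 1 shows that $\tilde L_0$ can have bad local minima for the absolute loss.

### 2.3 Result for arbitrary losses

Theorem 2 drops convexity as well, and it adds the converse: every global minimum of $L$ survives the modification. Let $\gamma:\mathbb R^n\to\mathbb R^d$ be a map. For $a,b\in\mathbb R$ and $w\in\mathbb R^n$, define
$$
\tilde L_2(\theta,a,b,w)=L(\theta)+\frac{a^2e^b}{1+a^2e^b}\tanh\big(L(\gamma(w/a))-L(\theta)\big)+\lambda(a^2+\|w\|^2)^2,
$$
where the middle term is zero if $a=0$. The proof is in Appendix B.

**Theorem 2.** *Let $L:\mathbb R^d\to[0,\infty)$ be any function, and let $\inf L\circ\gamma=\inf L$.*

*(i) A point $(\theta,a,b,w)$ is a local minimum of $\tilde L_2$ if and only if $\theta$ is a global minimum of $L$ and $(a,w)=0$.*

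*(ii) Every such point is a global minimum of $\tilde L_2$, with value $L(\theta)$.*

*(iii) If $L$ and $\gamma$ are continuous, or differentiable, then so is $\tilde L_2$.*

The condition on $\gamma$ can be met without knowing $L$. The identity map always satisfies it. So does a space-filling curve from $\mathbb R$ onto $\mathbb R^d$, and then only three scalars are added. For continuous $L$, any smooth curve with dense image also works.

### 2.4 Result without divergence

The parameter $b$ in $\tilde L_2$ can still diverge. Theorem 3 gives exact elimination on a compact parameter space, where this cannot happen.

Fix $R>0$, and let $\Theta=\{\theta:\|\theta\|\le R\}$ and $L_*=\inf_\Theta L$. The new parameter is a unit vector $z=(z_1,z_2,z_3)\in S^{3d+2}$ with blocks $z_j=(t_j,u_j)\in\mathbb R\times\mathbb R^d$. Each block encodes a gate and the weights of one copy of the network:
$$
p_j=\|z_j\|^2,\qquad \theta_j=R\,u_j/\|z_j\|\in\Theta .
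$$
We set $\theta_j=0$ if $z_j=0$. The gates sum to one. Define
$$
\tilde L_3(z)=\sum_{j=1}^3p_jL(\theta_j)+\lambda\,(p_1p_2p_3)^2 .
$$
The proof is in Section 4.

**Theorem 3.** *Let $L:\mathbb R^d\to[0,\infty)$ be any function.*

*(i) A point $z$ is a local minimum of $\tilde L_3$ if and only if at least one block vanishes and $L(\theta_j)=L_*$ for every nonzero block. Every such point is a global minimum of $\tilde L_3$, with value $L_*$. Every global minimum of $L$ on $\Theta$ arises in this way.*

*(ii) If $L_*$ is attained, then every other point is joined to a global minimum by a continuous path of length at most $12$ along which $\tilde L_3$ strictly decreases.*

*(iii) If $L$ is continuous, or continuously differentiable, then so is $\tilde L_3$. In either case all sublevel sets of $\tilde L_3$ are compact.*

At a local minimum, one keeps the copy with the largest gate and discards the others. The result is a globally optimal network of the original architecture.

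If $L$ has a global minimum on $\mathbb R^d$, then $L_*=\min_{\mathbb R^d}L$ for all large $R$. If $L$ includes a weight decay term $\mu\|\theta\|^2$, then $R^2\ge L(0)/\mu$ suffices. Corollary 1 removes the constraint $\|z\|=1$, and for continuous coercive $L$ it removes the radius too.

### 2.5 Non-vacuousness, form of the objective, and limits

When the inputs are distinct, Theorem 2(iii) of Kawaguchi and Kaelbling (2020) shows that every local minimum of $\tilde L_0$ minimizes each sample's loss separately. Hence $\tilde L_0$ has no local minimum for the squared loss if the network cannot interpolate. It also has none for the cross entropy loss with one-hot labels. In contrast, $\tilde L_2$ and $\tilde L_3$ have local minima whenever the corresponding original problem has a solution. They also allow $L$ to contain any nonnegative regularizer.

For common losses, $\tilde L_3$ is the ordinary training loss of a modified network plus a regularizer. Suppose that $\ell(q,y)=\Psi(q)-y^\top q+c(y)$ with $\Psi$ convex, as for the cross entropy loss and half the squared loss. With $\tilde f=\sum_jp_jf(\cdot\,;\theta_j)$,
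$$
\tilde L_3=\frac1m\sum_i\ell(\tilde f(x_i),y_i)+\frac1m\sum_i\Big[\sum_jp_j\Psi(f(x_i;\theta_j))-\Psi(\tilde f(x_i))\Big]+\lambda(p_1p_2p_3)^2 .
$$
The last two terms are nonnegative and do not involve the labels. For the squared loss, this is the decomposition of Krogh and Vedelsby (1995).

Our theorems concern the landscape and do not give an efficient algorithm. A bad local minimum of $L$ becomes a saddle point of $\tilde L_3$, and its descent directions may be hard to find. This is consistent with NP-hardness. Furman et al. (2026) study a similar coexistence of benign landscapes and hardness in tensor networks.

## 3 A lifting theorem beyond deep learning

Theorem 3 is a special case of a quantitative statement about arbitrary functions. Let $h:S^n\to[0,\infty)$ and $h_*=\inf h$. Write $z\in S^{3n+2}$ in blocks $z_j=\sqrt{p_j}\,\omega_j$ with $\omega_j\in S^n$, and define
$$
H(z)=\sum_{j=1}^3p_jh(\omega_j)+\lambda(p_1p_2p_3)^2 .
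$$
The direction $\omega_j$ of a zero block is arbitrary and does not affect $H$. The proof of the next theorem is in Appendix A.

**Theorem 4** (Lifting theorem)**.** *For every $h:S^n\to[0,\infty)$, the following hold.*

*(i) Suppose that $\Delta=H(z)-h_*>0$. Let $0<\rho\le1$ and $\tau=\min\{\rho^2/9,\Delta/\lambda\}$. Then there is $z'\in S^{3n+2}$ with*
$$
\|z'-z\|\le\rho\qquad\text{and}\qquad H(z')\le H(z)-\frac{\lambda\rho^2\tau^4}{27}.
$$

*(ii) A point $z$ is a local minimum of $H$ if and only if $H(z)=h_*$. This holds if and only if $p_1p_2p_3=0$ and $h(\omega_j)=h_*$ whenever $p_j>0$.*

*(iii) If $h_*$ is attained and $H(z)>h_*$, then a continuous path of length at most $12$, along which $H$ strictly decreases, joins $z$ to a global minimum.*

The decrease in (i) depends on $h$ only through the gap $\Delta$, and it does not depend on the dimension. Thus approximate local minima are approximate global minima, uniformly over all objectives.

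Geometrically, the gates $(p_1,p_2,p_3)$ range over a triangle. Through each interior point there is a line on which $\sum_jp_jh(\omega_j)$ is constant. The product $p_1p_2p_3$ is strictly log-concave on that line, so the point is not a local minimum. On the boundary of the triangle one block is zero, and an arbitrarily small perturbation can point that block in any direction. The penalty vanishes there to second order in the gate, so it does not stop weight from moving to a better direction.

## 4 Application of the lifting theorem to neural networks

We now derive Theorem 3 and two consequences.

*Proof of Theorem 3.* Let $n=d$ and $h(t,u)=L(Ru)$ for $(t,u)\in S^d$. Then $H=\tilde L_3$. The map $(t,u)\mapsto Ru$ sends $S^d$ onto $\Theta$, so $h_*=L_*$. Statements (i) and (ii) follow from Theorem 4(ii) and (iii). A given minimizer of $L$ on $\Theta$ is represented by taking $z_1$ to be one of its preimages and $z_2=z_3=0$.

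For (iii), the function $z_j\mapsto\|z_j\|^2h(z_j/\|z_j\|)$ is as regular as $h$ away from zero, and it is positively homogeneous of degree two. If $h$ is continuous, this function is $O(\|z_j\|^2)$. If $h$ is continuously differentiable, its gradient is $O(\|z_j\|)$. The regularity therefore extends to $z_j=0$. Finally, the penalty is a polynomial and the sphere is compact. ∎

The first consequence is an unconstrained version. Let $L$ be continuous, and choose $h$ in one of two ways.

- If $L$ has a global minimum of norm at most $R$, take $h$ as above.
- If $L$ is coercive, identify $S^d$ with $\mathbb R^d\cup\{\infty\}$ by stereographic projection. Take $h=\min\{L,L(0)+1\}$ and $h(\infty)=L(0)+1$.

In both cases $h$ is continuous and takes the value $L(0)$. Moreover, $h_*=\min L$, and the minimizers of $h$ encode global minima of $L$. For $z\in\mathbb R^{3d+3}$ and $r=\|z\|^2$, define
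$$
\hat L(z)=L(0)+\frac{2r}{1+r^2}\big(H(z/\|z\|)-L(0)\big)+(1-r)^2,\qquad \hat L(0)=L(0)+1 .
$$

**Corollary 1.** *The function $\hat L$ is continuous and coercive. Its local minima are exactly the global minima of $H$ on $S^{3d+2}$. They are global minima of $\hat L$, with value $\min L$.*

*Proof.* Continuity and coercivity hold because $H$ is continuous and bounded. Since $0\le 2r/(1+r^2)\le1$, we have $\hat L\ge h_*$. Also $\hat L=H$ on the unit sphere, so global minima of $H$ are global minima of $\hat L$.

On a ray whose direction satisfies $H\le L(0)$, the function $\hat L$ strictly decreases for $r\in[0,1]$ and strictly increases for $r\ge1$. Such rays exist, so the origin is not a local minimum. If $z\neq0$ is a local minimum, then $z/\|z\|$ is a local minimum of $H$. Theorem 4 gives $H(z/\|z\|)=h_*\le L(0)$, and hence $r=1$. ∎

The second consequence is that local search succeeds from every starting point, however small its steps are. We make no claim about its running time.

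**Corollary 2.** *Let $L$ be continuous and $0<\rho\le1$. Starting from any $z\in S^{3d+2}$, repeatedly draw a uniform point of the sphere within distance $2\rho$ of the current point, and move there if $\tilde L_3$ decreases. Then the loss of the copy with the largest gate converges to $L_*$ almost surely.*

*Proof.* Fix $\epsilon>0$. While $\tilde L_3(z)\ge L_*+\epsilon$, Theorem 4(i) gives a point within distance $\rho$ that gains at least some $\eta>0$ independent of $z$. By uniform continuity, all points in a cap of fixed radius around it gain at least $\eta/2$. So each step gains $\eta/2$ with probability bounded away from zero. Only finitely many such gains are possible, so the gap almost surely falls below $\epsilon$. Finally, $p_j\ge1/3$ implies $L(\theta_j)-L_*\le3(\tilde L_3(z)-L_*)$. ∎

## 5 Unavoidable failure modes of smaller modifications

Theorems 2 and 3 evaluate the network at more than one parameter vector. This section shows that any method valid for arbitrary networks must do so.

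Here $\Theta$ is either $\mathbb R^d$ or a closed ball. Let $\mathcal F$ be the set of smooth functions $L:\Theta\to(0,\infty)$ with compact sublevel sets. Each is a training objective in the sense of Section 2.1: take one sample, target zero, the squared loss, and $f=\sqrt L$.

**Definition 1.** A *scheme with $k$ evaluations* consists of a locally compact set $Z\subseteq\mathbb R^N$, arbitrary maps $q_1,\dots,q_k:Z\to\Theta$, and a function $T_L:Z\to\mathbb R$ for each $L\in\mathcal F$. The set $Z$ and the maps $q_j$ do not depend on $L$. Writing $Q(z)=\{q_1(z),\dots,q_k(z)\}$, we require:

(a) $T_L(z)=T_{L'}(z)$ whenever $L$ and $L'$ agree on a neighborhood of $Q(z)$;

(b) for $L\in\mathcal F$ and smooth compactly supported $\psi_1,\psi_2$, the map $(s_1,s_2,z)\mapsto T_{L+s_1\psi_1+s_2\psi_2}(z)$ is continuous where it is defined.

The scheme is *sound* if, for every $L\in\mathcal F$, every local minimum of $T_L$ has value $\min L$. It is *regular* if $Z$ and the $q_j$ are semialgebraic and the map in (b) has partial derivatives in $s_1,s_2$ that are jointly continuous in $(s_1,s_2,z)$.

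A scheme may use any number of added neurons, any continuous regularizer, and derivatives of the network of any order. The objectives $\tilde L_0$ and $\tilde L_1$ are sound schemes with $k=1$. With a continuous surjective $\gamma$, the objective $\tilde L_2$ is a sound scheme with $k=2$. The objective $\tilde L_3$ is a sound regular scheme with $k=3$ and $\dim Z=3d+2$. The proof of the next theorem is in Appendix C.

**Theorem 5.** *Consider a sound scheme with $k$ evaluations.*

*(i) If every $T_L$ has a local minimum, then $k\ge2$.*

*Suppose further that every $T_L$ has a nonempty compact set of global minima. Then:*

*(ii) $k\ge3$;*

*(iii) there is no continuous map $\pi:Z\to\Theta$ that, for every $L$, sends the local minima of $T_L$ to global minima of $L$;*

*(iv) if the scheme is regular, then $\dim Z\ge3d+2$.*

The additional hypothesis holds whenever each $T_L$ has a nonempty compact sublevel set, in particular for coercive objectives on $\mathbb R^N$. Thus Theorem 2 uses the fewest possible evaluations, and Theorem 3 is optimal in both evaluations and dimension.

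Statement (iii) explains the failure mode found by Kawaguchi and Kaelbling (2020). If the solution is read off as a fixed block $\theta$ of the modified parameter, then no choice of added neurons and regularizers makes a sound scheme coercive. A discontinuous rule, such as selecting the largest gate, is necessary.

Some regularity is needed in (iv). Applying Theorem 4 to $L$ composed with a space-filling curve $S^1\to\Theta$ gives a sound scheme on $S^5$ for a ball of any dimension.

## 6 Examples

Examples 1 and 2 separate our theorems from the earlier one. Example 3 shows how the formula of Theorem 3 fails with two copies. We write $s_+=\max\{s,0\}$.

**Example 1.** Take inputs $-1,0,1$ with targets $0,1,0$, the absolute loss, and $f(x;\theta)=\theta_+(1-|x|)$. Then $L(1)=0$, while $L(\theta)=1/3$ for $\theta<0$. For $\theta<0$,
$$
\tilde L_0=\tfrac13\big(|a|e^b(e^w+e^{-w})+|1-ae^b|\big)+\lambda a^2\ \ge\ \tfrac13(1+|a|e^b).
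$$
So every point with $\theta<0$ and $a=0$ is a bad local minimum of $\tilde L_0$. By Theorem 1, $\tilde L_1$ has none.

**Example 2.** Take the samples $(1,2)$ and $(-1,1)$, the squared loss, and $f(x;\theta)=(\theta x)_+$. Then $L$ has a bad local minimum $L(-1)=2$ and a global minimum $L(2)=1/2$. The network cannot interpolate, so $\tilde L_0$ has no local minimum. The local minima of $\tilde L_2$ are exactly the points $(2,0,b,0)$.

For $\tilde L_3$ with $R>2$, start with all weight on $\theta_1=-1$ and grow the second block in a direction with $\theta_2=2$. Along this path, $\tilde L_3=2-\frac32p_2$ decreases to the optimum.

**Example 3.** For the same $L$, consider the two-copy objective $(1-p)L(\theta_1)+pL(\theta_2)+\lambda p^2(1-p)^2$ with $\lambda>12$. At $(\theta_1,\theta_2)=(-1,2)$, it equals $2-\frac32p+\lambda p^2(1-p)^2$. This decreases at $p=0$ and exceeds $2$ at $p=1/2$, so it has a local minimum at some $p\in(0,1/2)$. Both $\theta_1$ and $\theta_2$ are local minima of $L$, so this is a bad local minimum of the two-copy objective.

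## 7 Related work

The closest results are those of Liang et al. (2018), Kawaguchi and Kaelbling (2020), and Sohl-Dickstein and Kawaguchi (2019). From them we take the use of an unregularized exponential factor to force added parameters to vanish, which appears in Theorems 1 and 2. Our results differ from earlier work in three respects.

First, we preserve the global minima without knowing the optimal value. In these three papers, a local minimum survives only if $L$ reaches a lower bound that is known in advance. Theorem 5(i) shows that no method with one evaluation can preserve a minimum for every $L$.

Second, we prevent divergence for arbitrary architectures. Liang et al. (2019) obtain a coercive objective for binary classification with at least $m+1$ rectified quadratic units, and for a convolutional variant. They show that local minima have zero classification error, but not that they are global minima. Theorem 3 and Corollary 1 give global optimality for general losses, at a size independent of $m$.

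Third, our guarantee covers every local minimum of the lifted objective. Haeffele and Vidal (2015) show that, for sums of positively homogeneous subnetworks, a local minimum *with a zero subnetwork* is global. With enough subnetworks, a number that grows with the data, they reach such a point by a Carathéodory-type argument along a path of constant loss. Letourneau et al. (2023), building on Lasserre (2001), lift polynomial optimization over a cube to mixtures of two product measures. They characterize global optimality by local optimality *after one component is set to zero*.

Our proof uses both the zero-block test and the Carathéodory step. The new ingredient is the product penalty on three blocks, which forces a zero block at every local minimum and leaves the optimal value unchanged. To our knowledge, the lower bounds of Theorem 5 are also new.

Several other ingredients are familiar. Gate-weighted losses go back to Jacobs et al. (1991). Encoding a mass by a squared norm is used by Chizat and Bach (2018), and $\theta_j$ is a form of weight normalization (Salimans and Kingma, 2016). Levin et al. (2024) study how smooth reparameterizations affect landscapes, and note that continuous ones cannot remove local minima. Lemma 1 below alters a function where it is not evaluated, as in the oracle lower bounds of Nemirovski and Yudin (1983).

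## 8 Conclusion

In this paper, we showed that all bad local minima of an arbitrary training objective can be eliminated while all global minima are kept. With three gated copies of the network, this can be done on a compact space or with a coercive objective, so divergence is not inherent in the elimination of local minima. It cannot be ruled out by coercivity with fewer than three black-box evaluations, and among regular schemes our construction has the least possible dimension.

The remaining difficulty lies in the saddle points of the lifted objective. It is open which networks and datasets allow their descent directions to be found efficiently.

# Appendix

## A Proof of Theorem 4

Write $h_j=h(\omega_j)$. For any $z$, there is a nonzero $\xi\in\mathbb R^3$ with
$$
\sum_jp_j\xi_j=0,\qquad \sum_jp_jh_j\xi_j=0,\qquad \sum_j\xi_j\le0. \tag{1}
$$
Indeed, two homogeneous linear equations in three unknowns have a nonzero solution, and we may change its sign.

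**Statement (i).** We distinguish two cases.

*Case 1: some $p_j\le\tau$, say $p_3\le\tau$.* Choose $\omega$ with $h(\omega)\le h_*+\Delta/8$. Let $p_3'=(1-\tau)p_3+\tau\le2\tau$ and
$$
z'=\big(\sqrt{1-\tau}\,z_1,\ \sqrt{1-\tau}\,z_2,\ \sqrt{p_3'}\,\omega\big)\in S^{3n+2}.
$$
Then
$$
\|z'-z\|^2\le\tau^2+(\sqrt{2\tau}+\sqrt\tau)^2\le7\tau\le\rho^2 .
$$
The product of the first two gates of $z'$ is at most $1/4$, so the product of all three is at most $\tau/2$. Since $\sum_{j\le2}p_j(h_j-h_*)\le\Delta$ and $\lambda\tau\le\Delta$,
$$
H(z')-h_*\le(1-\tau)\Delta+2\tau\cdot\frac\Delta8+\frac{\lambda\tau^2}4\le\Delta-\frac{\tau\Delta}2 .
$$
The decrease is at least $\lambda\tau^2/2\ge\lambda\rho^2\tau^4/27$.

*Case 2: all $p_j>\tau$.* Scale $\xi$ in (1) so that $\max_j|\xi_j|=\rho$, and let $z_j'=\sqrt{1+\xi_j}\,z_j$. By (1), $z'$ lies on the sphere and $\sum_jp_jh_j$ is unchanged. Since $|\sqrt{1+s}-1|\le|s|$ for $s\ge-1$, we have $\|z'-z\|\le\rho$.

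For $|s|\le1$ we have $1+s\le\exp(s-s^2/4)$. This holds because $s-s^2/4-\log(1+s)$ vanishes at zero and has derivative $s(1-s)/(2(1+s))$. Using $\sum_j\xi_j\le0$, we obtain
$$
\prod_j(1+\xi_j)^2\le e^{-\rho^2/2}\le1-\rho^2/3 .
$$
The largest gate is at least $1/3$, so $p_1p_2p_3\ge\tau^2/3$. The penalty therefore decreases by at least $\lambda(\tau^4/9)(\rho^2/3)$.

**Statement (ii).** We have
$$
H(z)-h_*=\sum_jp_j(h_j-h_*)+\lambda(p_1p_2p_3)^2,
$$
a sum of nonnegative terms. This gives the second equivalence, and it shows that points with $H=h_*$ are global minima. By (i), no other point is a local minimum.

**Statement (iii).** Let $h(\omega_*)=h_*$. A *move* fixes the directions $\omega_j$, chosen freely for zero blocks, and moves the gates along a line segment. Each $\sqrt{p_j}$ then varies monotonically in $[0,1]$, so a move is a continuous path of length at most $3$. Every non-optimal point admits one of the following strictly decreasing moves.

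- **Move A: three positive gates.** Use the gates $p_j(1+t\xi_j)$, with $\xi$ from (1), and increase $t$ until a gate vanishes. This happens because some $\xi_j$ is negative. The sum $\sum_jp_jh_j$ stays constant. The function $\sum_j\log(1+t\xi_j)$ is strictly concave with nonpositive slope at zero, so the penalty strictly decreases.
- **Move B: two positive gates with different values of $h$.** Shift all weight to the better block. The penalty stays zero.
- **Move C: one positive gate.** Shift all weight to a zero block with direction $\omega_*$. This ends at a global minimum.
- **Move D: two positive gates with equal values**, say $h_1=h_2>h_*$. Set $\omega_3=\omega_*$ and use the gates $((1-t)p_1,(1-t)p_2,t)$ for small $t\ge0$. Here $H$ is a polynomial in $t$ with slope $h_*-h_1<0$ at zero.

After Move D, equations (1) force $\xi_3=0$, because $h_1=h_2\ne h_3$. Move A then keeps $p_3$ and $p_1+p_2$ fixed, so it ends with block 3 and exactly one other block nonzero. Move B then ends at a global minimum.

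Thus, after at most one initial Move A, the sequence of moves is part of B, C or is D, A, B. At most four moves are needed. ∎

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $(\theta,v,\beta)$ be a local minimum. For $t>0$, replacing $(v,\beta)$ by $(tv,\beta-2\log t)$ preserves $g$ and multiplies the regularizer by $t^4$. Taking $t$ slightly below one shows that $v=0$. This proves (ii).

Fix an input $\bar x$ of the dataset. Let
$$
\phi(q)=\frac1m\sum_{i:\,x_i=\bar x}\ell(q,y_i),\qquad \bar q=f(\bar x;\theta).
$$
Choose $w$ with $|w^\top(x_i-\bar x)|\ge1$ for all $x_i\ne\bar x$. For any $a\in\mathbb R^{d_y}$, let $v'=(a,-w^\top\bar x,1,w)$. For $\epsilon>0$, the value $g(x_i;\epsilon v',\beta)$ is $\epsilon^2e^\beta a$ if $x_i=\bar x$, and zero otherwise. For small $\epsilon$, local minimality and convexity give
$$
\begin{aligned}
0&\le\phi(\bar q+\epsilon^2e^\beta a)-\phi(\bar q)+\lambda\epsilon^4\|v'\|^4\\
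&\le\epsilon^2e^\beta\big(\phi(\bar q+a)-\phi(\bar q)\big)+\lambda\epsilon^4\|v'\|^4 .
\end{aligned}
$$
Dividing by $\epsilon^2$ and letting $\epsilon\to0$ shows that $\bar q$ minimizes $\phi$. Summing over the distinct inputs gives $L(\theta)\le L(\theta')$ for all $\theta'$. ∎

*Proof of Theorem 2.* For $p\in[0,1]$ and real $s$, we have $p\tanh s\ge\min\{0,s\}$. Hence $\tilde L_2\ge\inf L$. If $\theta$ is a global minimum of $L$, then $\tilde L_2(\theta,0,b,0)=L(\theta)=\inf L$. This proves (ii) and one direction of (i).

Conversely, let $(\theta,a,b,w)$ be a local minimum. Replacing $(a,b,w)$ by $(ta,b-2\log t,tw)$ with $t>0$ preserves the first two terms of $\tilde L_2$ and multiplies the last by $t^4$. Hence $(a,w)=0$. For every $w'\in\mathbb R^n$, local minimality then gives
$$
0\le\lim_{\epsilon\downarrow0}\frac{\tilde L_2(\theta,\epsilon,b,\epsilon w')-L(\theta)}{\epsilon^2}=e^b\tanh\big(L(\gamma(w'))-L(\theta)\big).
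$$
So $L(\theta)\le\inf L\circ\gamma=\inf L$.

Statement (iii) is clear where $a\ne0$. The middle term of $\tilde L_2$ is at most $a^2e^b$ in absolute value, so it is differentiable, with derivative zero, where $a=0$. ∎

## C Proof of Theorem 5

Fix a sound scheme and an open ball $O\subset\Theta$. Choose $L^\circ\in\mathcal F$ with $L^\circ\ge2$ everywhere and $L^\circ=2$ on $O$.

Let $A_1,A_2\in O$ be any distinct points. Choose disjoint open balls $U_1,U_2,U_3\subset O$ with $A_1\in U_1$ and $A_2\in U_2$. For $j=1,2$, choose a smooth $\psi_j:\Theta\to[0,1]$ with compact support in $U_j$ that equals one exactly at $A_j$. For $s\in[0,2)^2$, put
$$
L_s=L^\circ-s_1\psi_1-s_2\psi_2,\qquad F(s,z)=T_{L_s}(z).
$$
Then $L_s\in\mathcal F$, $\min L_s=2-\max\{s_1,s_2\}$, and $F$ is continuous. By condition (a), if $Q(z)$ misses $U_j$, then $F(s,z)$ does not depend on $s_j$.

**Lemma 1.** *Let $z$ be a local minimum of $T_L$, and let $U\subseteq O$ be nonempty and open. Then every neighborhood of $z$ contains a point $z'$ with $Q(z')\cap U\ne\emptyset$.*

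*Proof.* Suppose not. Take a smooth $\psi:\Theta\to[0,1]$ with compact support in $U$ that attains the value one. Let $L'=(1-\psi)L+\frac12\psi\min L\in\mathcal F$. By (a), $T_{L'}=T_L$ near $z$. So $z$ is a local minimum of $T_{L'}$ with value $\min L>\min L'$, contradicting soundness. ∎

### C.1 Statement (i)

Suppose that $k=1$. For each $t\in(0,1)$, let $z_t$ be a local minimum of $F((t,0),\cdot)$. Its value is $2-t$. By Lemma 1, $z_t$ is a limit of points whose only evaluation lies in $U_3$. At those points $F$ does not depend on $s$. By continuity,
$$
F(s,z_t)=2-t\qquad\text{for all } s.
$$
Fix a countable base of the topology of $Z$. For each $t$, choose a base set $V_t\ni z_t$ on which $F((t,0),\cdot)\ge2-t$. Since $(0,1)$ is uncountable, there are $t<t'$ with $V_t=V_{t'}$. Then
$$
2-t'=F((t,0),z_{t'})\ge2-t,
$$
a contradiction. ∎

### C.2 Statements (ii) and (iii)

From now on, every $T_L$ has a nonempty compact set of global minima. Soundness then gives
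$$
\min_ZT_L=\min L\qquad\text{for all }L\in\mathcal F. \tag{2}
$$
In particular, every local minimum of $T_L$ is global.

Let $\mathbf 1=(1,1)$, let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $M$ be the set of global minima of $F(\mathbf 1,\cdot)$. Say that $z\in M$ has *type $j$* if it is a limit of global minima $z_\nu$ of $F(\mathbf 1+\delta_\nu e_j,\cdot)$, for some sequence $\delta_\nu\downarrow0$.

**Lemma 2.** *Every nonempty subset $M'\subseteq M$ that is open and closed in $M$ contains a point of type 1 and a point of type 2.*

*Proof.* The sets $M'$ and $M\setminus M'$ are compact and disjoint. By local compactness, there is a compact $K\subseteq Z$ that contains $M'$ in its interior, relative to $Z$, and satisfies $K\cap M=M'$.

Fix $j$ and $\delta_\nu\downarrow0$, and let $z_\nu$ minimize $F(\mathbf 1+\delta_\nu e_j,\cdot)$ on $K$. Pass to a convergent subsequence. By continuity, its limit minimizes $F(\mathbf 1,\cdot)$ on $K$, so it lies in $M'$. For large $\nu$, the point $z_\nu$ is therefore interior to $K$. It is then a local minimum on $Z$, and hence a global one. ∎

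*Proof of (ii).* Suppose that $k\le2$. Let $Z_j$ be the set of $z$ at which $F(s,z)$ does not depend on $s_j$. This set is closed.

A point with an evaluation in $U_3$ has none in $U_1$ or none in $U_2$, so it lies in $Z_1\cup Z_2$. By Lemma 1, every local minimum of every $F(s,\cdot)$ therefore lies in $Z_1\cup Z_2$. On $Z_1\cap Z_2$, equation (2) gives $F(\mathbf 1,z)=F(0,z)\ge2$, whereas $F(\mathbf 1,\cdot)=1$ on $M$. So $M$ is the disjoint union of the closed sets $M\cap Z_1$ and $M\cap Z_2$.

On $Z_j$ we have $F(\mathbf 1+\delta e_j,z)=F(\mathbf 1,z)\ge1>1-\delta$. The global minima of $F(\mathbf 1+\delta e_j,\cdot)$ thus lie in $Z_{3-j}$, and so do all points of type $j$. One of $M\cap Z_1$ and $M\cap Z_2$ is nonempty, and it cannot contain points of both types. This contradicts Lemma 2. ∎

*Proof of (iii).* Suppose that $\pi$ exists. The global minima of $L_{\mathbf 1}$ are $A_1$ and $A_2$. So $M$ is the disjoint union of the closed sets $M\cap\pi^{-1}(A_1)$ and $M\cap\pi^{-1}(A_2)$. The only global minimum of $L_{\mathbf 1+\delta e_j}$ is $A_j$, so by continuity $\pi=A_j$ at every point of type $j$. This again contradicts Lemma 2. ∎

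### C.3 Statement (iv)

Let the scheme be regular. We use the following facts about semialgebraic sets (van den Dries, 1998, Chapter 4, Section 1).

- **(D1)** The graph of a semialgebraic map has the dimension of its domain. An infinite semialgebraic set has dimension at least one, and one with nonempty interior has full dimension.
- **(D2)** If $S$ is nonempty and semialgebraic, then $\dim(\overline S\setminus S)<\dim S$.
- **(D3)** If $S\subseteq\mathbb R^a\times\mathbb R^b$ is semialgebraic with fibers $S_x\subseteq\mathbb R^b$, then $B=\{x:\dim S_x\ge r\}$ is semialgebraic and $\dim S\ge\dim B+r$.

For a smooth compactly supported $\psi$, write
$$
D_z\psi=\frac{d}{dt}T_{L_{\mathbf 1}+t\psi}(z)\Big|_{t=0}.
$$
By regularity, this is linear in $\psi$ and continuous in $z$. Let $\mu_j(z)=D_z\psi_j=-\partial_{s_j}F(\mathbf 1,z)$.

*Step 1: the set $M^\circ=\{z\in M:\mu_1(z)>0,\ \mu_2(z)>0\}$ is infinite.*

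For $z\in M$, the function $t\mapsto F((t,t),z)-2+t$ is nonnegative by (2) and vanishes at $t=1$. Hence $\mu_1+\mu_2=1$ on $M$.

Now let $z'$ be a global minimum of $F(\mathbf 1+\delta e_j,\cdot)$ with $0<\delta<1$. The function $s\mapsto F(s,z')-2+s_j$ is nonnegative near $\mathbf 1+\delta e_j$ and vanishes there. So $\partial_{s_j}F=-1$ at that point. By continuity, $\mu_j=1$ at every point of type $j$. Thus $\mu_1=1$ at points of type 1, and $\mu_1=0$ at points of type 2.

Suppose that $\mu_1$ omitted a value $c\in(0,1)$ on $M$. Then $\{\mu_1<c\}$ and $\{\mu_1>c\}$ would partition $M$ into open and closed sets, neither containing both types. This contradicts Lemma 2. So $\mu_1$ takes every value in $(0,1)$ on $M$, and $M^\circ$ is infinite.

*Step 2: for $z\in M^\circ$ and $j=1,2$, we have $\operatorname{dist}(A_j,Q(z'))\to0$ as $z'\to z$.*

Given $\epsilon>0$, take a smooth $\chi$ that equals $\psi_j$ near $A_j$ and has compact support in $U_j$, within distance $\epsilon$ of $A_j$. The support of $\psi_j-\chi$ is compact and contains neither $A_1$ nor $A_2$. Hence
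$$
\min\big(L_{\mathbf 1}+t(\psi_j-\chi)\big)=1\qquad\text{for small }|t|.
$$
By (2), the function $t\mapsto T_{L_{\mathbf 1}+t(\psi_j-\chi)}(z)$ has a local minimum at $t=0$. Therefore $D_z\chi=D_z\psi_j>0$. By continuity, $D_{z'}\chi>0$ for all $z'$ near $z$. By (a), this forces $Q(z')$ to meet the support of $\chi$.

*Step 3: counting dimensions.*

For $i,j,l\in\{1,\dots,k\}$, define
$$
\Gamma_{ijl}=\{(q_i(z),q_j(z),z,q_l(z)):z\in Z\},\qquad E=\bigcup_{i,j,l}\big(\overline{\Gamma_{ijl}}\setminus\Gamma_{ijl}\big).
$$
The set $E$ is semialgebraic and does not depend on $A_1,A_2$. By (D1) and (D2), $\dim E<\dim Z$.

Let $z\in M^\circ$ and $A_3\in O\setminus Q(z)$. By Lemma 1, there are $z_\nu\to z$ with $\operatorname{dist}(A_3,Q(z_\nu))\to0$. By Step 2, after passing to a subsequence, there are fixed indices $i,j,l$ with
$$
(q_i(z_\nu),q_j(z_\nu),q_l(z_\nu))\to(A_1,A_2,A_3).
$$
Since $q_l(z)\ne A_3$, we obtain $(A_1,A_2,z,A_3)\in E$.

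So the fiber of $E$ over $(A_1,A_2,z)$ has dimension $d$ for every $z$ in the infinite set $M^\circ$. By (D1) and (D3), the fiber of $E$ over $(A_1,A_2)$ has dimension at least $d+1$. This holds for all distinct $A_1,A_2\in O$, and these pairs form a nonempty open subset of $\mathbb R^{2d}$. Applying (D3) once more gives $\dim E\ge3d+1$. Hence $\dim Z\ge3d+2$. ∎
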